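\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{An Asymptotically Optimal Algorithm for Reduction\\ on a Fully Connected Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reduction combines $p$ vectors of length $m$, one per processor, with an associative and commutative operation. We consider a unidirectional, fully connected, homogeneous network where sending $s$ elements takes time $\alpha+\beta s$ and combining two elements takes time $\gamma$. Lowery and Langou proved that a greedy schedule is optimal among algorithms that reduce a fixed list of segments in order. We give an algorithm that is asymptotically optimal with no restriction on order or segmentation. As $p\to\infty$, uniformly in the other parameters, both its time and the optimal time are
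\[
(1+o(1))\bigl((\alpha+\beta+\gamma)\log_2p+(2\beta+\gamma)m\bigr).
\]
The additive error is a logarithmic term plus $O((2\beta+\gamma)m/\sqrt p)$. The logarithmic term has the best possible order when $\gamma\le\beta$, $\alpha\ge(2\beta+\gamma)\log_2p$ and $1\le(2\beta+\gamma)m/\alpha\le\sqrt p$. For fixed parameters with $\alpha\ge100(\beta+\gamma)$, large $p$ and a suitable $m$, the greedy algorithm is more than $2.9$ times slower than ours under every segmentation. We also give a bidirectional version.
\end{abstract}

\section{Introduction}

Reduction is one of the basic collective communications of distributed memory computing. On a unidirectional network, a short vector can be reduced in time about $\alpha\log p$ and a long one in time about $(2\beta+\gamma)m$. (Logarithms are in base 2.) The difficult case is a vector of medium length, for which the two quantities are comparable. There the algorithms known to us exceed their sum by a constant factor.

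Lowery and Langou~\cite{LL} designed their uni-greedy algorithm for this range. Their main theorem states that, for any segmentation of the vector, uni-greedy is the fastest algorithm in which each processor deals with the segments in order. They also give an example where leaving this class saves one unit of time. The theorem does not say how much can be saved in general, or what the best time for a reduction is.

In the unidirectional context we answer both questions to first order. Let $\lambda=\alpha+\beta+\gamma$ and $B=2\beta+\gamma$. Theorem~\ref{main} shows that, for all values of the parameters, the optimal time is
\begin{equation}\label{eq:intro}
\lambda\log p+Bm\;\pm\;O\!\left(\lambda\log\Bigl(1+\log p+\frac{Bm}{\lambda}\Bigr)+\frac{Bm}{\sqrt p}\right).
\end{equation}
The upper bound comes from an explicit schedule, which we call the team algorithm. The lower bound allows any order, any message sizes, forwarding and postponed computation. In particular, the term of order $\sqrt{\alpha Bm\log p}$ that comes with pipelining equal segments can be avoided. Under the additional conditions listed in the abstract, we prove that the logarithmic term which replaces it cannot be avoided.

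We then measure what the class of~\cite{LL} gives up. For fixed machine parameters and $Bm\approx\alpha\log p$, uni-greedy needs time at least $(5.85-o(1))\alpha\log p$, even with unequal segments. The team algorithm needs $(2\alpha+\beta+\gamma+o(1))\log p$ (Theorem~\ref{gap}).

In the bidirectional context the construction takes time at most $(1+o(1))(\lambda\log p+(\beta+\gamma)m)$. When $\beta+\gamma=o(\alpha)$ this is optimal to first order, and it is up to twice as fast as a round-optimal pipeline with equal segments (Theorem~\ref{bi}).

Our results are asymptotic in $p$, whereas the theorem of~\cite{LL} is exact within its class. The constants hidden in~\eqref{eq:intro} are very large, and we make no claim about performance on existing machines.

\section{Model}\label{model}

The machine is that of~\cite{LL}, with the linear costs of Hockney~\cite{Hockney}. There are $p\ge2$ identical, fully connected processors, and processor $0$ is the root. Each processor has an input for each of $m\ge1$ \emph{elements}. An \emph{item} of element $e$ is an input for $e$ or a combination of such inputs. There are two kinds of operation.
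\begin{itemize}
\item A \emph{message} with $s$ items occupies its sender and its receiver for the same interval of length $\alpha+\beta s$. The receiver can use the items when the message ends.
\item A \emph{merge} combines two items of the same element and occupies one processor for time $\gamma$.
\end{itemize}
Until Section~\ref{bidir} the system is unidirectional, so a processor takes part in one operation at a time. The reduction operation is a black box that is associative and commutative. Thus the root must obtain, for every element, an expression containing each of the $p$ inputs exactly once. An \emph{algorithm} is any schedule that achieves this, and $T^*$ is the least completion time. Schedules are fixed in advance, and buffer space is not limited.

We assume $\alpha,\beta,\gamma\ge0$ and $\beta+\gamma>0$, and we write
\[
\lambda=\alpha+\beta+\gamma,\qquad B=2\beta+\gamma,\qquad n=\log p,\qquad \mu=Bm/\lambda .
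\]
Note that $\beta+\gamma\le B$ and $2\alpha+B\le2\lambda$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

\section{Collective Communications and Related Work}

When $\gamma=0$, a reduction is a broadcast run backwards. For $q$ indivisible segments in a unidirectional system, Farley~\cite{Farley} and Cockayne and Thomason~\cite{CT} found the least number of broadcast rounds. It is $\log p+2q\pm O(1)$ for $q\le p$. In a bidirectional system, $\lceil\log p\rceil+q-1$ rounds are necessary and sufficient; see Bar-Noy et al.~\cite{BKS} and Tr\"aff and Ripke~\cite{TR}. Tr\"aff~\cite{Traff} computes such schedules in logarithmic time and applies them to reduction. In these results every message is one segment.

Other algorithms change the message size as they run. Van de Geijn~\cite{vdG} combines recursive halving with spanning trees, and Rabenseifner~\cite{Rab} follows a reduce-scatter with a gather. Beauquier et al.~\cite{BDP} study the trade-off between rounds and transmission cost for bidirectional broadcasts that proceed in synchronous rounds. Our algorithm has no global rounds: a few processors exchange many short messages while the others exchange long ones.

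We borrow three devices. The first is recursive halving. The second is a step that turns three holders of a piece into two holders of its halves; it is a variant of the 3-2 elimination of Rabenseifner and Tr\"aff~\cite{RT}. The third is the family of bounded-degree trees with generalized Fibonacci growth, familiar from broadcasting~\cite{BHLP}.

Separate lower bounds for latency, bandwidth and computation are collected by Chan et al.~\cite{Chan}. We need a bound on their sum, and for this we refine the classical doubling and counting arguments. Haeupler et al.~\cite{HHKP} give optimal schedules for aggregating one value per processor in a different model with computation costs. Recent work of Ballan and Cohen~\cite{BC} and Yang~\cite{Yang} optimizes the bandwidth of collectives on general topologies. It does not charge a processor for each message that it handles.

\section{Standard Algorithms}

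Table~\ref{tab} lists the unidirectional algorithms that compete for medium lengths. The reversed broadcast uses the best equal segment size. The hybrid, for $p$ a power of two, performs about $2\log n$ steps of recursive halving, then binomial trees, then a gather. At $\gamma=0$ and $Bm=16\alpha n$, both take about $25\alpha n$, against $17\alpha n$ for the team algorithm.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}\hline
Algorithm & Leading terms & $\gamma=0$, $Bm=\alpha n$\\ \hline
Binomial & $\alpha n+(\beta+\gamma)mn$ & $\alpha n^2/2$\\
Uni-greedy, any segmentation & see Theorem~\ref{gap} & at least $5.85\,\alpha n$\\
Reversed broadcast ($\gamma=0$) & $\alpha n+Bm+2\sqrt{\alpha nBm}$ & $4\,\alpha n$\\
Hybrid & $\alpha n+(3\beta+\gamma)m$ & $2.5\,\alpha n$\\
Team algorithm, and lower bound & $\alpha n+Bm$ & $2\,\alpha n$\\ \hline
\end{tabular}
\caption{Unidirectional times for large $p$ and $\beta+\gamma=o(\alpha)$.}\label{tab}
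\end{table}

\subsection{Lower bounds}\label{lower}

Fix an algorithm with completion time $T$. Delete every transmitted item and every merge that the final expressions do not use, and delete empty messages. Items now move without being copied, and a merge replaces two items by one.

Call an item in a message \emph{fresh} if the sender $v$ is not the root and the item contains an input of $v$ that is leaving $v$ for the first time. The fresh items of one message belong to distinct elements. Each element has exactly $p-1$ fresh transmissions and $p-1$ merges.

Processor time is \emph{productive} if it is spent on a merge or on a fresh item; a fresh item accounts for time $\beta$ at each end. All other processor time in $[0,T]$ is \emph{lost}. We regard the last $\alpha$ time units of a message as its start-up cost, so they are lost. Each element accounts for productive time $(p-1)B$. If $U$ is the total lost time, then
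\begin{equation}\label{eq:lost}
T=(1-1/p)Bm+U/p .
\end{equation}

A \emph{chain} is a sequence of messages in which each message is sent by the receiver of the previous one, after the previous one has ended. The empty chain leads from a processor to itself. Following an item to the root gives this fact:
\begin{quote}
$(*)$ If $v$ takes part in an operation on element $e$ that ends after time $t$, then there is a chain from $v$ to the root whose messages all carry an item of $e$ and end after $t$.
\end{quote}

\begin{lemma}\label{chains}
Let a time interval be covered by $J$ disjoint half-open slots of length $d>0$. At most $2^J$ chains into a given processor consist of messages that last at least $d$ and end in this interval.
\end{lemma}

\begin{proof}
At most one message of such a chain ends in each slot. Also, a processor finishes receiving at most one such message in each slot. Reading the chain backwards, we see that it is determined by the set of slots it uses.
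\end{proof}

\begin{lemma}\label{idle}
We have $T\ge\alpha n$. For an integer $0\le J\le n$, the total idle time in $[T-J\alpha,T]$ is at least $p\alpha(J-2)$. In particular $U/p\ge\alpha(n-3)$.
\end{lemma}

\begin{proof}
We may assume $\alpha>0$. All messages end in $[\alpha,T]$, which is covered by $\lfloor T/\alpha\rfloor$ slots of length $\alpha$. Every processor starts a chain to the root, so $p\le2^{T/\alpha}$. By $(*)$ and Lemma~\ref{chains}, at most $2^j$ processors work after time $T-j\alpha$. The idle time is therefore at least $\alpha\sum_{j=1}^J(p-2^j)\ge p\alpha(J-2)$. For the last claim take $J=\lfloor n\rfloor$.
\end{proof}

The next bound is needed when $\beta+\gamma$ is not negligible next to $\alpha$.

\begin{lemma}\label{potential}
$U/p\ge\lambda(n-\log m-7)$.
\end{lemma}

\begin{proof}
We may assume $m\le p$. Let $\kappa=2^{\gamma/\lambda}-1$, so that $(\gamma/\lambda)\ln2\le\kappa\le1$. Fix an element $e$. A processor with $j\ge1$ items of $e$ has weight $1+(j-1)\kappa$, and one with no item has weight $0$. Operations take effect when they end.

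A merge divides the weight of its processor by at most $1+\kappa=2^{\gamma/\lambda}$. A message to a processor with no item of $e$ does not decrease the weight of the pair. If both ends hold items of $e$, say $j\ge2$ in total, a message divides their weight by at most
\[
\frac{2+(j-2)\kappa}{1+(j-1)\kappa}\le\frac{2}{1+\kappa}=2^{(\alpha+\beta)/\lambda}.
\]
So an operation of duration $d$ divides the weight of its participants by at most $\min(2,2^{d/\lambda})$.

Interpolate this weight geometrically over each operation, and let $\Phi(t)$ be the resulting total weight. Then $2^{t/\lambda}\Phi(t)$ is nondecreasing, $\Phi(0)=p$ and $\Phi(T)=1$. Hence $T\ge\lambda n$ and $\Phi(T-t)\le2^{t/\lambda}$. The total weight $W$ at time $T-t$, without interpolation, is at most $2^{t/\lambda+1}$.

At that time at most $W$ processors hold items of $e$. If $\gamma>0$, there are at most $W/\kappa$ such items. So the productive time still to be spent on $e$ is at most $(2\lambda+\lambda/\ln2)W\le7\lambda2^{t/\lambda}$. Take $t=\lambda\log(p/m)\le T$ and sum over $e$. The interval $[T-t,T]$ contains productive time at most $7\lambda p$, and so $U\ge pt-7\lambda p$.
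\end{proof}

The last bound shows that the latency and bandwidth terms cannot both be attained exactly.

\begin{lemma}\label{second}
Suppose that $\gamma\le\beta$, $Bm\ge\alpha>0$, and $p$ exceeds an absolute constant. Then
\[
U/p\ge\alpha(n-5)+\frac{\alpha}{48}\log\frac{nBm}{\alpha}.
\]
\end{lemma}

\begin{proof}
Here $B\le3\beta$. The claim follows by averaging two bounds:
\begin{align}
U/p&\ge\alpha(n-6)+\tfrac{\alpha}{24}\log(Bm/\alpha),\label{eq:a}\\
U/p&\ge\alpha(n-3)+\tfrac{\alpha}{24}\log n.\label{eq:b}
\end{align}

\emph{Proof of~\eqref{eq:a}.} Let $J=\lfloor n\rfloor-2$ and $T'=T-J\alpha$. By Lemma~\ref{idle}, time at least $p\alpha(n-5)$ is lost after $T'$. The same lemma and~\eqref{eq:lost} give $T'\ge\max(2\alpha,Bm/2-\alpha)\ge Bm/3$. We claim that, for $\alpha\le x\le T'/18$, time at least $p\alpha/4$ is lost in $[T'-18x,T'-x]$. The values $x=18^j\alpha$ give at least $\log_{18}(Bm/\alpha)-2$ such windows with disjoint interiors, so the claim implies~\eqref{eq:a}.

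Put $t=T'-x$. Let $E$ be the set of elements carried by messages to the root that start at or after $T-x$. Then $|E|\le x/\beta$, so $E$ accounts for productive time at most $3px$. Let $Z$ consist of the root and the processor, if any, from which the root is receiving at time $T-x$.

Suppose $v\ne0$ takes part in an operation on some $e\notin E$ that ends after $t$. The last message of the chain in $(*)$ starts before $T-x$. Drop this message if it ends after $T-x$. What remains is a chain from $v$ into $Z$ whose messages end in $(t,T-x]$, an interval of length $J\alpha$. By Lemma~\ref{chains}, at most $2\cdot2^J\le p/2$ processors start such a chain, and the root is one of them. Thus there are at least $p/2$ non-root processors whose operations ending after $t$ involve only $E$.

If at least $p/4$ of them finish a message in $(t-16x,t]$, the start-up costs of these messages prove the claim. Otherwise at least $p/4$ of them finish no message in this interval. Consider such a processor. Any message it handles during the interval ends after $t$. Any item it forms during the interval leaves it, possibly after more merges, in a message ending after $t$. So it works only on $E$ during the interval. These processors lose at least $(p/4)16x-3px=px\ge p\alpha$, which again proves the claim.

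\emph{Proof of~\eqref{eq:b}.} Put $w=(\alpha/4)\log n$, $t=\alpha n+w$ and $s=\alpha/(\beta\sqrt n)$. Let $y_v$ be the number of elements involved in the operations of $v$ that end after $T-t$. Consider the chains to the root whose messages end after $T-t$. There are at most $2^{t/\alpha+1}=2pn^{1/4}$ of them.

A message with at least $s$ items lasts at least $\alpha(1+n^{-1/2})$. By Lemma~\ref{chains}, only $2^{n-(1-o(1))\sqrt n}=o(p)$ processors start a chain made entirely of such messages. In every other chain, fewer than $s$ elements are carried by all the messages. By $(*)$, the sum of $y_v$ over the remaining processors is at most $2pn^{1/4}s=2p\alpha/(\beta n^{1/4})$. Hence, for large $p$, at least $p/2$ non-root processors satisfy $y_v<\alpha/(3\beta)\le m$. Each of them sends all $m$ elements at some time, so $T>t$.

Fix such a processor $v$, and let $o_v$ be the time it loses inside messages during the whole run. A message of $v$ that ends after $T-t$ has productive part at most $\beta y_v\le\alpha$. These messages therefore occupy $v$ for at most $2o_v$.

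The merges of $v$ that end after $T-t$ concern its $y_v$ elements. Their number is at most the number of items of these elements that $v$ ever receives. One message brings at most $y_v$ fresh items of this kind, and merging them costs $\gamma y_v\le\alpha$. Each other item costs $\gamma\le\beta$. So these merges take at most $o_v$.

It follows that the idle time $i_v$ of $v$ in $[T-t,T-\alpha n]$ is at least $w-3o_v$, whence $i_v+o_v\ge w/3$. This gives lost time at least $pw/6$ in total. It is disjoint from the idle time after $T-\alpha n$, which is at least $p\alpha(n-3)$. This proves~\eqref{eq:b}.
\end{proof}

\section{A Team Algorithm for a Unidirectional System}\label{algor}

The processors form teams of constant size, and the vector is cut into chunks of decreasing size. Most of the work on a chunk is done inside the teams, with long messages. The work between teams uses shorter and shorter messages. Whenever a team is not needed for that work, it continues its internal work on later chunks. We arrange the work between teams so that every team receives almost the same share of it.

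We first assume that $\mu\le p^{3/5}$ and that $p$ exceeds a sufficiently large absolute constant. The other cases are treated in the proof of Theorem~\ref{main}. Let
\[
G=2^a=128,\qquad g=\lfloor(p-1)/G\rfloor,\qquad k=\lceil\log(n(1+\mu))\rceil .
\]
Then $k\ge\log n$ is large, $k=O(\log(1+n+\mu))$, and $Bm/2^k\le\lambda/n$. Also $3^k\le g$, since $\frac35\log3<1$. The non-root processors form $g$ \emph{teams} of $G$ members, and $h<G$ \emph{spare} processors are left over.

A \emph{program} is a sequence of steps. In a communication step of size $s$, disjoint pairs of processors each transfer at most $s$ items; its length is $\alpha+\beta s$. In a computation step of size $s$, some processors each perform at most $s$ merges; its length is $\gamma s$. A \emph{hop} is a communication step followed by a computation step of the same size, in which the receivers merge what they received. A step \emph{occupies} a team if any member of the team takes part in it.

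Consider a chunk of $S$ elements. Halving it $j$ times gives $2^j$ \emph{pieces of depth $j$}, each of size at most $\lceil S/2^j\rceil$ and possibly empty. The chunk is reduced by four programs.

\paragraph{Stage 1: halving.}
Each team performs $a$ rounds of recursive halving on its own. In round $j$, two members that hold the same piece of depth $j-1$ send each other one half and merge the half they keep. This takes two communication steps and one computation step, all of size $\lceil S/2^j\rceil$. At the end, member $i$ of each team holds the team's partial result for the $i$th piece of depth $a$. From now on, when a team sends to another team, each member sends to the member with the same index.

\paragraph{Stage 2: thinning.}
There are $k$ levels. Before level $j$, the teams still involved form $2^{j-1}$ \emph{classes} of $\lfloor g/3^{j-1}\rfloor$ teams. The teams of a class hold the same $G$ pieces of depth $a+j-1$, one per member. For these pieces their items together contain the inputs of all $gG$ team members. Each piece of this depth belongs to one class.

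A class of $y$ teams is divided into $\lfloor y/3\rfloor$ \emph{lines} of three, four or five teams. In each line, the first halves of the pieces are passed from the last team to the first, and are merged at each team they reach. Then the second halves are passed in the same way from the first team to the last. All lines work together, so the level consists of at most eight hops of size $z_j=\lceil S/(G2^j)\rceil$. The first teams of the lines form one new class and the last teams form another. The inner teams are finished with the chunk.

The teams that remain after level $k$ are the \emph{survivors} of the chunk.

\paragraph{Stage 3: trees.}
Each class reduces its pieces to one of its teams, using the tree of Lemma~\ref{tree} with hops of size $z_k$. The $2^{a+k}$ pieces now lie on distinct processors.

Let $b\ge0$ be the least integer with $BS/2^b\le k\lambda$, so that $b\le k$. For $j=a+k,\dots,b+1$, one communication step sends each piece of depth $j$ that is a second half to the holder of the corresponding first half. This leaves $N=2^b$ pieces of size at most $x=\lceil S/N\rceil$ on distinct processors, the \emph{collectors} $1,\dots,N$.

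\paragraph{Stage 4: delivery.}
This stage adds the inputs of the spare processors $1,\dots,h$ and of the root.

If $\gamma\le\beta$, it consists of $N+h$ hops of size $x$. In hop $j+u-1$, spare processor $u$ sends its inputs for piece $j$ to collector $j$. In hop $j+h$, collector $j$ sends its piece to the root.

If $\gamma>\beta$, the root acts as spare processor $h+1$. In communication step $j+u-1$, spare processor $u$ sends its inputs for piece $j$ to collector $j$. After these $N+h$ steps, the collectors merge in one computation step of size $(h+1)x$. They then send their results to the root in $N$ communication steps.

\subsection{Proof of Asymptotic Optimality}

\begin{lemma}\label{tree}
Any set of at most $g$ teams can reduce its pieces to one team in $\lfloor n\rfloor$ hops, so that each team sends at most once and receives at most $k$ times.
\end{lemma}

\begin{proof}
Define a tree for $t$ hops recursively. In each of the last $\min(k,t)$ hops, its top team receives from the top team of a tree that has just finished. Its size satisfies $F(t)=1+\sum_{i=1}^kF(t-i)$ for $t\ge0$, where $F$ vanishes at negative arguments. Thus $F(t)\le2^t$, and $F(t)=2F(t-1)-F(t-1-k)$ for $t\ge1$. By induction, $F(t)\ge2^t(1-t2^{-k-1})$. Since $2^k\ge n$, we get $F(\lfloor n\rfloor)\ge p/4\ge g$. Smaller trees are obtained by deleting leaves.
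\end{proof}

\begin{lemma}\label{costs}
For a chunk of size $S\le m$:
\begin{enumerate}[(i)]
\item Stage 1 has length at most $(1-1/G)BS+2a\lambda$.
\item Stage 2 has length at most $8BS/G+8k\lambda$. A team that takes part in $\ell$ levels is occupied by at most $6\ell$ steps, of total length at most $BS/G+4\ell\lambda$.
\item Stage 3 has length at most $\lambda n+O(k\lambda)$, and Stage 4 has length at most $0.7BS+O(k\lambda)$.
\item Stages 3 and 4 occupy each survivor for $O(k)$ steps of total length $O(k\lambda)$. They occupy no other team.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Round $j$ has length $2\alpha+B\lceil S/2^j\rceil\le BS/2^j+2\lambda$. Sum over $j\le a$.

(ii) A hop of level $j$ has length at most $\lambda+BS/(G2^j)$, which gives the first bound. A team at the end of a line sends one half, and receives and merges the other. This takes three steps, of total length $2\alpha+Bz_j\le BS/(G2^j)+2\lambda$. An inner team does twice as much, but a team can be inner only at its last level. The second bound follows from the identity
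\[
\sum_{j=1}^{\ell-1}2^{-j}+2\cdot2^{-\ell}=1 .
\]

(iii) A hop of the trees has length at most $\lambda+Bm/2^k\le\lambda(1+1/n)$, so the trees take at most $\lambda n+\lambda$. The remaining steps of Stage 3 take at most $(a+k)\lambda+BS/2^b=O(k\lambda)$.

The choice of $b$ gives $N\le1+2BS/(k\lambda)$ and $Bx\le(k+2)\lambda$. Stage 4 has length at most
\[
(\beta+\gamma)S+N\lambda+O(k\lambda)\quad\text{if }\gamma\le\beta,
\qquad
2\beta S+2N\lambda+O(k\lambda)\quad\text{if }\gamma>\beta .
\]
In both cases this is at most $(2/3+4/k)BS+O(k\lambda)$, and $k$ is large.

(iv) The trees occupy a team for at most $2k+1$ steps, each of length at most $2\lambda$. The rest of Stage 3 has at most $a+k$ steps, of total length $O(k\lambda)$. A team contains at most $G$ collectors. Each collector takes part in $O(1)$ steps of Stage 4, and each of these has length $O(k\lambda)$.
\end{proof}

By (i) and (ii), a chunk costs every team at most $BS$, apart from multiples of $\lambda$. These multiples depend on the team's \emph{role}, that is, on its position in the pattern of Stage 2. The pattern is the same for all chunks, and we may assign its $g$ roles to the teams differently for each chunk.

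\begin{lemma}\label{roles}
For $q\le10k$ chunks, the roles can be assigned so that each team takes part in at most $k+6q$ levels in total and is a survivor of at most one chunk.
\end{lemma}

\begin{proof}
At most $(2/3)^{j-1}g$ roles take part in level $j$, and at most $(2/3)^kg$ survive. Number the roles $0,\dots,g-1$, with the survivors first and the others in nonincreasing order of their number of levels. Let $\Delta=\lfloor g/q\rfloor\ge g/(2q)$. For chunk $i$, give team $v$ the role $(v+i\Delta)\bmod g$.

The $q$ role numbers of a team differ pairwise by at least $\Delta$. So the team takes part in level $j$ for at most $1+2q(2/3)^{j-1}$ chunks. Summing over $j\le k$ gives the first claim. The second holds because $(2/3)^kg\le g/(20k)\le\Delta$ for large $k$.
\end{proof}

\begin{lemma}\label{interrupt}
A program of length $L$ can be executed within any $r$ disjoint time intervals of total length at least $L+2r\lambda$. At most $r$ steps are cut in two, and each cut adds at most $\alpha$ to the total length of the steps.
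\end{lemma}

\begin{proof}
Execute the steps in order. When the next step does not fit in the current interval, execute the largest part of it that fits, possibly none. The unused end of the interval has length at most $\lambda$. The rest of the step is a step of smaller size, which pays at most one more start-up cost. So an interval of length $w$ either finishes the program or shortens it by at least $w-2\lambda$.
\end{proof}

We can now schedule all the chunks.

\begin{lemma}\label{schedule}
If $\mu\le p^{3/5}$ and $p$ is large, a reduction can be completed in time $\lambda n+Bm+O(k\lambda)$.
\end{lemma}

\begin{proof}
We choose three absolute constants $C_0$, $C_1$, $C_2$, in this order.

\emph{Chunks.} By Lemma~\ref{costs}(iii) and Lemma~\ref{interrupt}, there is a $C_0>0$ with the following property. For a chunk of size $S$, Stage 3 fits into any union of at most $10k$ intervals of total length $\Lambda=\lambda n+C_0k\lambda$. Likewise, Stage 4 fits into any such union of total length $0.7BS+C_0k\lambda$.

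Let $C_1=7(C_0+10)$. Cut chunks of sizes $\lceil1.1^jC_1k\lambda/B\rceil$, for $j=0,1,\dots$, until the vector is exhausted. The last chunk cut may be shorter. List the chunks in the reverse order, with sizes $S_1,\dots,S_q$. Then $q\le2+\log_{1.1}(1+\mu)\le10k$ and $BS_q=O(k\lambda)$. Put
\[
f_i=BS_i/16+8k\lambda,\qquad d_i=0.7BS_i+C_0k\lambda .
\]
For $i<q$ we have $S_i\le1.1S_{i+1}+1$ and $BS_{i+1}\ge C_1k\lambda$. Therefore
\begin{equation}\label{eq:room}
f_i+d_i\le0.84BS_{i+1}+(C_0+10)k\lambda\le BS_{i+1}.
\end{equation}
Assign the roles by Lemma~\ref{roles}.

\emph{Stages 2 to 4.} Let $t_i=B(S_1+\dots+S_i)+C_2k\lambda$. Run Stage 2 of chunk $i$ in the \emph{frame} $[t_i,t_i+f_i]$. It fits by Lemma~\ref{costs}(ii), and the frames are disjoint by~\eqref{eq:room}.

Consider a second clock that stands still during frames, and let $\tau_i$ be its reading during frame $i$. Outside the frames, run Stage 3 of chunk $i$ while this clock is in $[\tau_i,\tau_i+\Lambda]$. Run Stage 4 while it is in $[\tau_i+\Lambda,\tau_i+\Lambda+d_i]$. Each of these periods consists of at most $q$ intervals of real time, so the programs fit.

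There are no conflicts among these programs. Stage 2 runs only in frames, and Stages 3 and 4 run only outside them. Different chunks have disjoint sets of survivors. The root and the spare processors work only in Stage 4, and the periods of Stage 4 do not overlap because $\tau_{i+1}-\tau_i=BS_{i+1}-f_i\ge d_i$.

\emph{Stage 1.} Whenever a team is not occupied by a step scheduled above, it runs Stage 1 for chunks $1,\dots,q$ in order, as in Lemma~\ref{interrupt}. We must show that it finishes chunk $i$ by time $t_i$.

Before $t_i$, Stage 2 has run only for chunks $j<i$. By Lemma~\ref{costs}(ii) and Lemma~\ref{roles}, it occupies the team for at most $\sum_{j<i}BS_j/G+O(k\lambda)$, in $O(k)$ intervals. Stages 3 and 4 involve the team for at most one chunk, and they are cut at most $2q$ times for that chunk. By Lemma~\ref{costs}(iv) they add time $O(k\lambda)$, in $O(k)$ intervals. The team's free time in $[0,t_i]$ thus consists of $O(k)$ intervals, of total length at least
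\[
(1-1/G)B(S_1+\dots+S_i)+C_2k\lambda-O(k\lambda).
\]
The implied constants do not depend on $C_2$. Stage 1 of the first $i$ chunks has length at most $(1-1/G)B(S_1+\dots+S_i)+2aq\lambda$. By Lemma~\ref{interrupt}, it is finished by $t_i$ if $C_2$ is large enough.

The reduction ends by time $t_q+f_q+\Lambda+d_q=\lambda n+Bm+O(k\lambda)$.
\end{proof}

\begin{theorem}\label{main}
Consider a unidirectional, fully connected, homogeneous system as in Section~\ref{model}, and let $\mathcal E=\lambda\log(1+n+\mu)+Bm/\sqrt p$.
\begin{enumerate}[(i)]
\item For all parameters, the time $T_{\rm team}$ of the team algorithm and the optimal time $T^*$ satisfy
\[
\lambda n+Bm-O(\mathcal E)\le T^*\le T_{\rm team}\le\lambda n+Bm+O(\mathcal E).
\]
\item As $p\to\infty$, uniformly in $m,\alpha,\beta,\gamma$, we have $T_{\rm team}/T^*=1+O(\log\log p/\log p)$.
\item Suppose that $\gamma\le\beta$, $\alpha\ge B\log p$, $\alpha\le Bm\le\alpha\sqrt p$, and $p$ exceeds an absolute constant. Then both $T^*$ and $T_{\rm team}$ are
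\[
\alpha\log p+Bm+\Theta\!\left(\alpha\log\frac{Bm\log p}{\alpha}\right).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For large $p$ and $\mu\le p^{3/5}$, the upper bound is Lemma~\ref{schedule}. We now complete the definition of the algorithm. If $p$ is large and $\mu>p^{3/5}$, increase $\alpha$ until $\lambda$ reaches $\lambda'=Bm/p^{3/5}$, and use the schedule for this slower machine. It is valid on the actual machine, and it takes time $Bm+O(\lambda'n)=Bm+O(Bm/\sqrt p)$. If $p$ is bounded, use the binomial algorithm, whose time is $O(\lambda+Bm)=O(\mathcal E)$.

For the lower bound we use~\eqref{eq:lost}. If $Bn\le\lambda$, then $\alpha n\ge\lambda n-\lambda$, and Lemma~\ref{idle} gives $U/p\ge\lambda(n-4)$. Otherwise $m<\mu n$, so $\log m\le2\log(1+n+\mu)$, and Lemma~\ref{potential} applies.

(ii) We have $\lambda n+Bm=\lambda(n+\mu)$, and $\log(1+y)/y$ is decreasing. Hence $\mathcal E/(\lambda n+Bm)\le\log(1+n)/n+p^{-1/2}$.

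(iii) The hypotheses give $\lambda n\le\alpha n+\alpha$, $\lambda\le2\alpha$ and $Bm/\sqrt p\le\alpha$. So the upper bound follows from (i). By~\eqref{eq:lost} and Lemma~\ref{second},
\[
T^*\ge\alpha n+Bm-6\alpha+\tfrac{\alpha}{48}\log(nBm/\alpha).
\]
The logarithm is at least $\log n$, so it absorbs the term $-6\alpha$ for large $p$.
\end{proof}

The condition $\alpha\ge B\log p$ in (iii) says that single elements are small. It can always be met if the vector is treated as arbitrarily divisible, since subdividing the elements leaves $\alpha$ and $Bm$ unchanged.

\subsection{Theoretical Results}

We now compare with uni-greedy. An \emph{in-order} algorithm, as in~\cite{LL}, fixes segments of sizes $s_1,\dots,s_q$. Each non-root processor sends each segment exactly once, and the root never sends. A transfer of segment $i$ occupies the sender for $c_i=\alpha+\beta s_i$ and the receiver for $L_i=c_i+\gamma s_i$. Every processor completes its transfers of segment $i$ before it starts those of segment $i+1$. Uni-greedy is an in-order algorithm for each segmentation.

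\begin{lemma}\label{walk}
Suppose that an in-order algorithm with $q$ segments takes time $T$, and that an integer $M\ge2q$ satisfies $\frac1M\binom Mq2^{-M}>q/p$. Then $T\ge M(\alpha+Bm/(2q))$.
\end{lemma}

\begin{proof}
List the transfers by segment, and within a segment in order of execution. This agrees with the order on each processor. Place a marker on a uniformly random processor and go through the list. When the marker's processor takes part in a transfer, a fair coin moves the marker to the sender or to the receiver. Its position remains uniformly distributed.

Use an independent infinite sequence of coins for each segment $i$. Let $R_i$ be the number of outcomes ``receiver'' before the first ``sender'' in this sequence. The marker is at the root just after the last transfer of segment $i$ with probability $1/p$. If this does not happen, it has followed $R_i$ receivers and then one sender in that segment. The operations it follows do not overlap in time. Hence
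\begin{equation}\label{eq:tail}
\Pr\Bigl[\sum_i(c_i+R_iL_i)>T\Bigr]\le q/p .
\end{equation}

There are $\binom{M-1}{q-1}$ vectors $(R_1,\dots,R_q)$ with sum $M-q$, each of probability $2^{-M}$. By averaging, every orbit of these vectors under cyclic shifts contains one with $\sum_iR_iL_i\ge(M-q)\sum_iL_i/q$. So with probability at least $\frac1q\binom{M-1}{q-1}2^{-M}=\frac1M\binom Mq2^{-M}$, the sum in~\eqref{eq:tail} is at least
\[
q\alpha+\beta m+(M-q)\Bigl(\alpha+\frac{(\beta+\gamma)m}{q}\Bigr)\ge M\Bigl(\alpha+\frac{Bm}{2q}\Bigr).
\]
Here we used $M-q\ge M/2$. This probability exceeds $q/p$, so~\eqref{eq:tail} gives the claim.
\end{proof}

\begin{theorem}\label{gap}
Fix $\alpha>0$, $\beta$ and $\gamma$, let $m=\lceil\alpha n/B\rceil$, and let $p\to\infty$. Every in-order algorithm, with any segmentation, takes time at least $(5.85-o(1))\alpha n$. The team algorithm takes time $(2\alpha+\beta+\gamma+o(1))n$. If $\alpha\ge100(\beta+\gamma)$, the ratio exceeds $2.9$ for large $p$.
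\end{theorem}

\begin{proof}
The time of the team algorithm is given by Theorem~\ref{main}(i). An in-order algorithm with $q\ge6n$ takes at least $6\alpha n$, because the root receives at least $q$ messages.

Suppose $q<6n$. Let $D(x)=1+x\log x+(1-x)\log(1-x)$, and let $M$ be the largest integer with $M\ge2q$ and $MD(q/M)\le n-\sqrt n$. It exists and is at most $24n$, because $D(1/2)=0$ and $D>1/6$ on $(0,1/4]$. The standard entropy bound for binomial coefficients gives, for large $p$,
\[
\frac1M\binom Mq2^{-M}\ge\frac{2^{-MD(q/M)}}{M(M+1)}\ge\frac{2^{\sqrt n}}{pM(M+1)}>\frac qp .
\]
Put $x=q/(M+1)<1/2$. By the maximality of $M$, we have $M+1>(n-\sqrt n)/D(x)\ge n-\sqrt n$. Since $Bm\ge\alpha n$, Lemma~\ref{walk} gives
\[
T\ge\frac{M}{M+1}\Bigl((M+1)\alpha+\frac{Bm}{2x}\Bigr)\ge(1-o(1))\,\alpha n\Bigl(\frac1{D(x)}+\frac1{2x}\Bigr).
\]
The minimum of the last factor over $0<x<1/2$ is $5.856\ldots$, attained near $x=0.164$. Finally, $5.85/2.01>2.9$.
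\end{proof}

\section{Bidirectional System}\label{bidir}

Now a processor may send one message and receive one message at the same time. Computation still does not overlap with communication. With the best equal segment size, a round-optimal pipeline~\cite{BKS,TR,Traff} takes time about
\[
\Bigl(\sqrt{(\lceil n\rceil-1)\alpha}+\sqrt{(\beta+\gamma)m}\Bigr)^2 .
\]
This is also the time conjectured in~\cite{LL} for the bi-greedy algorithm. At $(\beta+\gamma)m=\alpha n$ it is $(4+o(1))\alpha n$. The next theorem shows that the optimum there is $(2+o(1))\alpha n$, provided $\beta+\gamma=o(\alpha)$.

\begin{theorem}\label{bi}
In a bidirectional, fully connected, homogeneous system, every reduction takes time at least $\alpha(n-3)+(1-1/p)(\beta+\gamma)m$. For each $\varepsilon>0$ there is a $p_0$ such that, for $p\ge p_0$ and all other parameters, a reduction can be completed in time $(1+\varepsilon)(\lambda n+(\beta+\gamma)m)$.
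\end{theorem}

\begin{proof}
For the lower bound, count as productive only merges and the receiving of fresh items. These do not overlap on a processor, and they total $(p-1)(\beta+\gamma)m$. Lemma~\ref{chains} and the idle time bound of Lemma~\ref{idle} use only that a processor receives one message at a time. So they still hold, and the lower bound follows.

For the upper bound, redefine $B=\beta+\gamma$, and define $\mu$ and $k$ from this value. As in Theorem~\ref{main}, we may assume $\mu\le p^{3/5}$. Let the team size $G$ be a power of two with $(1+1/G)(1+9/G)\le1+\varepsilon/2$. Constants may now depend on $G$. Take $p$ large enough that $k\ge2G$. Use $q=G$ chunks of size at most $S=\lceil m/G\rceil$, with roles given by Lemma~\ref{roles}.

The two messages of a halving round now travel at the same time, so Stage 1 has length at most $BS+O(\lambda)$. Lemma~\ref{interrupt} applies to such exchanges without change. The length bounds for Stages 2 and 3, and Lemma~\ref{costs}(iv), remain valid with the new $B$. For Stage 4 we always use the first variant, which has length at most $(1+1/G)BS+O(k\lambda)$.

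Let $P=(1+9/G)BS+Ck\lambda$, and let frame $i$ start at time $iP$ and have length $8BS/G+8k\lambda$. The gap before each frame has length at least $(1+1/G)BS+(C-8)k\lambda$. Schedule Stages 3 and 4 by the second clock, as in Lemma~\ref{schedule}. For large $C$, a gap is longer than the period needed for Stage 4, so these periods do not overlap.

Outside the frames, Stages 3 and 4 occupy a team for time $O(k\lambda)$ in $O(k)$ intervals. So for large $C$, Stage 1 of chunk $i$ fits into the gap before frame $i$. The total time is at most
\[
(G+1)P+\lambda n+O(k\lambda)\le\lambda n+(1+\varepsilon/2)Bm+O(k\lambda).
\]
Finally, $k\lambda=o(\lambda n+Bm)$ uniformly as $p\to\infty$.
\end{proof}

\section{Conclusion}

For a commutative and associative operation on a unidirectional, fully connected, homogeneous system, we have shown that the optimal reduction time is asymptotic to $(\alpha+\beta+\gamma)\log p+(2\beta+\gamma)m$. Under the hypotheses of Theorem~\ref{main}(iii), we have also found the order of the next term. The team algorithm attains both. Algorithms that reduce fixed segments in order can be more than $2.9$ times slower, whatever the segment sizes.

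Several questions remain. We have not determined the best out-of-order schedule for a prescribed segmentation, or the second-order term in a bidirectional system. It also remains to find a version of the algorithm whose constants are small enough for practical values of $p$.

\end{document}
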